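# TREE-SPARSE LINEAR PROGRAMS ARE AS HARD TO PARALLELIZE AS SMALL-SPACE COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT systems of a tree-sparse program can be solved in time linear in the number $N$ of nodes, but the standard bound on the number of interior iterations grows like $\sqrt N$. We ask whether small blocks permit a polylogarithmic bound instead. We show that every computation in polynomial time and polylogarithmic space reduces to a tree-sparse linear program with polylogarithmic block size and data in $\{0,\pm1\}$, which has to be solved to only $O(\log N)$ digits. Programs of polylogarithmic block size and precision can be solved in polylogarithmic parallel time with polynomial work if and only if $\mathrm{SC}\subseteq\mathrm{NC}$. A second form of the reduction encodes $t$ steps on $(\log t)^\alpha$ bits, $\alpha<2$, in $t^{3+o(1)}$ nodes with blocks of size $t^{o(1)}$. Under the hypothesis that such computations admit no polynomial parallel speedup, no algorithm of polynomial work can lower the exponent $1/2$ below $1/3$.

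## 0. INTRODUCTION

This paper concerns the number of consecutive steps needed to solve a linear program on a tree, such as a multistage stochastic program or a discrete-time control problem.

Steinbach [25] showed that the KKT systems of such programs can be solved by a recursion whose cost is linear in the number $N$ of nodes. This settles the cost of one interior iteration. For blocks of size $d$ and $L$ digits, the standard bound on the number of iterations is $O(\sqrt{Nd}\,L)$, and it makes no use of the tree. Since a subtree communicates with the rest of the problem through only $d$ numbers, one may hope that better barriers, weights or decomposition schemes would give a bound polynomial in $d$, $L$ and $\log N$.

We show that this would have a consequence far outside optimization. It would imply $\mathrm{SC}\subseteq\mathrm{NC}$, that is, every computation in polynomial time and polylogarithmic space could be parallelized. In fact, this inclusion is equivalent to the fast parallel solvability of programs with polylogarithmic $d$ and $L$ (Theorem 4). Hardness holds already on chains and on binary trees of logarithmic depth.

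Quantitative bounds follow from Hypothesis (S) of §1.3, which says that computations in slightly more than logarithmic space admit no polynomial parallel speedup. Under (S), Theorem 5 excludes algorithms of polynomial work with any of the following parallel times, where $\eta>0$:

- $N^{1/3-\eta}(dL)^{O(1)}$;
- $d^{T/6}L^{O(1)}$, on trees of any fixed depth $T$;
- $\varepsilon^{-1+\eta}N^{o(1)}$, for minimizing the largest residual to accuracy $\varepsilon$.

These bounds concern explicitly given programs and arbitrary algorithms. The reductions behind them are unconditional. Some hypothesis is needed for the bounds themselves, since an unconditional proof would separate P from NC.

The difficulty is precision. In the usual encoding of a computation by linear constraints, errors can double at every step, so $t$ steps need about $t$ digits. We construct an encoding in which errors grow only polynomially in $t$ and which is itself tree-sparse. We know of no earlier polynomial lower bound, conditional or not, on the parallel time of arbitrary algorithms for linear programming at logarithmic precision.

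Section 1 fixes the setting. Sections 2 and 3 construct the stable encoding, and Section 4 puts it into tree-sparse form. The consequences are drawn in Section 5 and compared with earlier work in Section 6. Section 7 lists what remains open.

## 1. PRELIMINARIES

**1.1. Tree-Sparse Programs.** Let $V$ be a rooted tree with $N$ nodes, and let $\pi(j)$ be the predecessor of $j$. We use the implicit dynamics of [25, §2.3] in penalized form,

$$\min_y\ \sum_{j\in V}\Big(f_j^*y_j+\|P_jy_j-G_jy_{\pi(j)}-h_j\|_1\Big).\tag{1}$$

Each component of $y_j$ ranges over $[0,1]$ or $[-1,1]$, the data are integers, and the root has no $G_j$ term. The *block size* $d$ bounds the numbers of rows and columns of each $P_j$. The *precision* is an integer $L\ge\log(2Nd)$ such that all data have absolute value at most $2^L$. To *solve* (1) means to determine its optimal value within $2^{-L}$. Logarithms have base 2.

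Splitting each residual into two bounded nonnegative slacks turns (1) into a tree-sparse linear program. It has complete recourse, dynamics of full rank, and an explicit interior point whose slacks lie between $1/2$ and $2^{O(L)}$. Conversely, exact penalization brings programs with hard constraints into the form (1) if their variables and multipliers are bounded by $2^{O(L)}$.

**1.2. Interior Methods and Parallel Algorithms.** Path following solves (1) in $O(\sqrt{Nd}\,L)$ iterations [20].

A *parallel algorithm* is a uniform family of Boolean circuits. Its *work* is the circuit size and its *parallel time* is the circuit depth. The class NC consists of the problems solvable with polynomial work in polylogarithmic parallel time. It contains all logarithmic-space computations [12] and the solution of rational linear systems [3].

An iterative method for (1) has *cheap iterations* if its initialization, each iteration and its output take work $(NdL)^{O(1)}$ and parallel time $(dL)^{O(1)}$. Since $L\ge\log N$, an iteration may contain $(dL)^{O(1)}$ consecutive KKT solves with arbitrary weights, or any other computation in NC.

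**1.3. Sequential Computations.** A *computation* of length $t$ on $s$ one-bit registers is a list of $t$ instructions. Each instruction is idle or overwrites a register with the NAND of two registers. All registers start at zero, and the computation *accepts* if the first register ends at one.

The class SC consists of the languages decidable in polynomial time and, simultaneously, polylogarithmic space. Each such language reduces in logarithmic space to the acceptance of computations with $s\le(\log t)^\alpha$, for a constant $\alpha$; cf. [21]. Indeed, the registers hold the machine configuration, and the input symbol is obtained by comparing the head position with every input position in turn. Whether $\mathrm{SC}\subseteq\mathrm{NC}$ is a classical open problem [12], and the inclusion is not expected to hold.

For the quantitative bounds we use a stronger assumption.

**(S)** *There is an $\alpha\in(1,2)$ such that for no $\eta>0$ can the acceptance of computations with $s\le(\log t)^\alpha$ be decided with work $t^{O(1)}$ in parallel time $O(t^{1-\eta})$.*

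For example, take a map on $n$-bit strings that is computable in polynomial time with $O(n)$ registers, and iterate it $2^{n^{2/3}}$ times. Hypothesis (S) holds if, for one such map, work $2^{O(n^{2/3})}$ cannot lower the exponent of the running time. Assumptions of this kind about hash functions underlie proofs of sequential work and delay functions [4, 16]. If (S) is assumed for randomized algorithms, our lower bounds hold for them too.

**1.4. Tables.** A *table* on a finite set $\Omega$ is a vector $\tau$ of nonnegative variables indexed by $\Omega$. We write $\tau(\Omega')$ for the sum over $\Omega'\subseteq\Omega$ and call $\tau(\Omega)$ the *mass*. The *image* of $\tau$ under a map $\psi$ is the vector of sums $\tau(\psi^{-1}(\cdot))$. To *link* two tables or images is to equate them componentwise.

Our equations have a sum of distinct variables, or a constant 0 or 1, on each side. A solution is *pure* if all variables and both sides of all equations have values in $\{0,1\}$.

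At an arbitrary nonnegative point, $\operatorname{res}\mathcal S$ denotes the sum of the absolute residuals of a system $\mathcal S$. We use the following fact repeatedly. If two vectors are linked, then their scalar products with a vector whose entries lie in $[0,1]$ differ by at most the residual of the link.

## 2. FINGERPRINTS

**2.1. Parameters.** Fix positive integers $A$, $g$ and $c\le u$, and a prime $q\ge\max(u,gA)$. After adding unused registers we assume $s=cA^g$.

A *configuration* $a\in\{0,1\}^s$ is divided into *words* $a_\beta\in W:=\{0,1\}^c$, indexed by $\beta\in\{0,\dots,A-1\}^g$. Read each word as a polynomial of degree less than $c$ over $\mathbb F_q$, and put

$$\Pi_a(X_0,\dots,X_g):=\sum_\beta a_\beta(X_0)\,X_1^{\beta_1}\cdots X_g^{\beta_g}.$$

A *seed* is an array $\rho=(\rho_{ri})\in\mathbb F_q^{u\times g}$. There are $m:=q^{ug}$ seeds, and $\mathbb E_\rho$ denotes the average over them. The *fingerprint* of $a$ is

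$$\varphi_\rho(a):=\big(\Pi_a(r,\rho_{r1},\dots,\rho_{rg})\big)_{r=1}^u\in Z:=\mathbb F_q^u .$$

Finally, let

$$\kappa:=(gA/q)^{u-c+1}.$$

A *profile* is a family $x=(x_\beta)$ of tables on $W$. The profile $\langle a\rangle$ consists of the unit vectors at the words $a_\beta$. The *error* of $x$ with respect to $a$ is

$$e_a(x):=\sum_\beta x_\beta(W\setminus\{a_\beta\}).$$

None of the systems constructed below depends on $a$.

**2.2. Evaluation.** The first system computes fingerprints.

**Lemma 1.** *There is a homogeneous system $\mathcal E(x,p)$ in a profile $x$, tables $p_\rho$ on $Z$ and auxiliary variables, with the following properties for every configuration $a$.*

(a) *It has a pure solution in which $x=\langle a\rangle$ and each $p_\rho$ is the unit vector at $\varphi_\rho(a)$.*

(b) *At every nonnegative point, $p_\rho(Z\setminus\{\varphi_\rho(a)\})\le e_a(x)+\operatorname{res}\mathcal E$ for all $\rho$.*

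*The system has $O(2^csm^2)$ equations and auxiliary variables.*

*Proof.* The fingerprint is a sum $\varphi_\rho(a)=\sum_\beta\varphi_{\rho\beta}(a_\beta)$. Order the indices $\beta$ arbitrarily. For each $\rho$ and $\beta$ take a table on $Z\times W$, representing the partial sum before $\beta$ and the current word. For the first index, use $\{0\}\times W$ instead. Link the second marginal to $x_\beta$. Link the image under $(z,b)\mapsto z+\varphi_{\rho\beta}(b)$ to the first marginal of the next table, or to $p_\rho$ if $\beta$ is last.

Unit vectors at the true partial sums and words give (a). A new partial sum can be wrong only if the old one or the current word is wrong. So in step $\beta$ the mass on wrong partial sums grows by at most $x_\beta(W\setminus\{a_\beta\})$ plus the residuals of the two links. Summation gives (b). □

**2.3. Splitting.** The second system sorts a profile into buckets, one for each fingerprint value. A table on all $2^s$ configurations would do this exactly, but it would be too large. We replace it by a linear description of the prover's strategies in a variant of the sum-check protocol [15].

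**Lemma 2.** *There is a homogeneous system $\mathcal S(x,v)$ in a profile $x$, profiles $v^{\rho z}$ for all seeds $\rho$ and $z\in Z$, and auxiliary variables, with the following properties for every configuration $a$.*

(a) *It has a pure solution with $x=\langle a\rangle$ in which $v^{\rho z}=\langle a\rangle$ for $z=\varphi_\rho(a)$ and $v^{\rho z}=0$ otherwise.*

(b) *At every nonnegative point,*

$$\mathbb E_\rho\, e_a\big(v^{\rho,\varphi_\rho(a)}\big)\le\kappa\,e_a(x)+\operatorname{res}\mathcal S .$$

*The system has $O(2^csm^2)$ equations and $O(2^csm^2q^A)$ auxiliary variables.*

*Proof.* The system has a separate part for each $\beta$. Fix $\beta$.

*The game.* A prover starts with a word $b\in W$. There are $ug$ rounds $(r,i)$, in lexicographic order. The *claim* at the start of round $(r,i)$ is $b(r)$ if $i=1$, and $\zeta_{r,i-1}$ otherwise. The prover chooses a polynomial $\omega$ of degree less than $A$ whose coefficient of $X^{\beta_i}$ equals the claim. Such an $\omega$ is called *admissible*. Then $\rho_{ri}$ is drawn uniformly and $\zeta_{ri}:=\omega(\rho_{ri})$ is recorded. A *transcript* $\sigma$ consists of $b$ and the values recorded so far. The *result* of a complete transcript is $(\zeta_{1g},\dots,\zeta_{ug})\in Z$.

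Given $a$, let $\omega^a_{ri}(X)$ be the coefficient of $X_{i+1}^{\beta_{i+1}}\cdots X_g^{\beta_g}$ in

$$\Pi_a(r,\rho_{r1},\dots,\rho_{r,i-1},X,X_{i+1},\dots,X_g).$$

It depends only on earlier seed entries. Its coefficient of $X^{\beta_i}$ is $a_\beta(r)$ for $i=1$ and $\omega^a_{r,i-1}(\rho_{r,i-1})$ for $i>1$. Starting from $b=a_\beta$, these *honest* choices are therefore admissible, and their result is $\varphi_\rho(a)$.

Now let $b\ne a_\beta$. Then $b(r)\ne a_\beta(r)$ for at least $u-c+1$ values of $r$. If a claim differs from the honest one, every admissible $\omega$ differs from $\omega^a_{ri}$. The next recorded value is then honest with probability less than $A/q$. For each of these $r$, and whatever happened before round $(r,1)$, the value $\zeta_{rg}$ is therefore honest with probability at most $gA/q$. Hence no strategy starting from $b$ reaches the result $\varphi_\rho(a)$ with probability above $\kappa$.

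*The equations.* For every proper prefix $\rho'$ of a seed, take a table $\tau_{\rho'}$ on the pairs $(\sigma,\omega)$, where $\sigma$ is a transcript of the corresponding length and $\omega$ is admissible. Let $\mu_\emptyset:=x_\beta$. For $\chi\in\mathbb F_q$, let $\mu_{\rho'\chi}$ be the image of $\tau_{\rho'}$ under $(\sigma,\omega)\mapsto(\sigma,\omega(\chi))$. Impose two kinds of links.

- The $\sigma$-marginal of $\tau_{\rho'}$ is linked to $\mu_{\rho'}$.
- For a complete seed $\rho$, the image of $\mu_\rho$ under $\sigma\mapsto(\text{result},b)$ is linked to $(v^{\rho z}_\beta(b))_{z,b}$.

After $\nu$ rounds there are $q^\nu$ prefixes and $2^cq^\nu$ transcripts, which gives the size bounds. The honest strategy gives (a).

*The estimate.* For a complete seed, put $\Phi_\rho(\sigma):=1$ if $b\ne a_\beta$ and the result is $\varphi_\rho(a)$, and $\Phi_\rho(\sigma):=0$ otherwise. For a proper prefix, put

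$$\Phi_{\rho'}(\sigma):=\max_{\omega\text{ admissible}}\ \mathbb E_\chi\,\Phi_{\rho'\chi}(\sigma,\omega(\chi))\in[0,1].$$

Then $\Phi_\emptyset(a_\beta)=0$, and the analysis of the game gives $\Phi_\emptyset(b)\le\kappa$ for all other $b$. Moreover,

$$\mathbb E_\chi\,\Phi_{\rho'\chi}^*\mu_{\rho'\chi}\le\sum_{\sigma,\omega}\tau_{\rho'}(\sigma,\omega)\,\Phi_{\rho'}(\sigma),$$

and the right side exceeds $\Phi_{\rho'}^*\mu_{\rho'}$ by at most the residual of one link. Average over the prefixes of each length, chain the inequalities, and apply the final links. This bounds

$$\mathbb E_\rho\,v_\beta^{\rho,\varphi_\rho(a)}(W\setminus\{a_\beta\})$$

by $\kappa\,x_\beta(W\setminus\{a_\beta\})$ plus the residual of part $\beta$. Summing over $\beta$ proves (b). □

*Remark.* The polynomials $\omega$ index variables but not equations. This keeps the factor $q^A$ out of the block size in §4.1.

## 3. STABLE SIMULATION

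**3.1. Modules.** Let $F$ map configurations to configurations. A *module for $F$ with constant $D$* is a homogeneous system with an input profile $x$ and an output profile $x'$, called its *ports*, such that the following hold for every $a$.

**(M1)** There is a pure solution with $x=\langle a\rangle$ and $x'=\langle F(a)\rangle$.

**(M2)** At every nonnegative point where each equation has absolute residual at most $R$,

$$e_{F(a)}(x')\le 3s\,e_a(x)+DR .$$

A module may contain copies of other modules. Its *own* variables and equations are those outside these copies, and they include its ports. Fix an integer $k\ge2$ with

$$3s^2k\kappa\le1,\tag{2}$$

and put $E:=C_0\,2^{3c}skm^4$ for a sufficiently large absolute constant $C_0$.

**Lemma 3.** *Every instruction has a module with constant $4sE$ and at most $E$ equations and variables.*

*Proof.* An instruction involves at most three words. Take a table on their joint values and link its marginals to the input tables. Link the output table of the modified word to the corresponding image. Link all other output tables to their input tables.

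The modified word can be wrong only if one of the involved input words is wrong. Hence $e_{F(a)}(x')\le2e_a(x)+ER$. Property (M1) is clear. □

**3.2. Composition.** Connecting $k$ modules in series would replace the factor $3s$ in (M2) by $(3s)^k$. The next theorem avoids this growth.

**Theorem 1.** *Assume (2), and let $F_1,\dots,F_k$ have modules with constant $D\ge4sE$. Then $F_k\circ\dots\circ F_1$ has a module with constant $6skD$ that contains $m|Z|$ copies of each given module. It has at most $E$ own equations and at most $Eq^A$ own variables. Its own equations involve only its own variables and the ports of the copies, and these ports comprise at most $E$ variables.*

*Proof.* For $i=0,\dots,k$ take a profile $x^i$ and a family $p^i=(p^i_\rho)$ of tables on $Z$. The ports are $x^0$ and $x^k$. Impose $\mathcal E(x^0,p^0)$, and for $i=1,\dots,k$ impose the following.

(i) A splitting system $\mathcal S(x^{i-1},v^i)$, with buckets $v^{i\rho z}$.

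(ii) For all $\rho,z$: a copy of the module for $F_i$ with input $v^{i\rho z}$ and output $w^{i\rho z}$, and a system $\mathcal E(w^{i\rho z},p^{i\rho z})$. Here $p^{i\rho z}$ is a new family with one table for every seed.

(iii) For all $\rho,z$: every table in $w^{i\rho z}$ and in $p^{i\rho z}$ has mass $p^{i-1}_\rho(z)$.

(iv) For all $\rho$: $\ \sum_z w^{i\rho z}=x^i$ and $\sum_z p^{i\rho z}=p^i$.

The size bounds follow from Lemmas 1 and 2, since $|Z|\le m$.

Let $a^0:=a$ and $a^i:=F_i(a^{i-1})$. For given $i$ and $\rho$, call $z=\varphi_\rho(a^{i-1})$ the *true bucket*. For (M1), use the pure solutions belonging to these configurations, and set everything in the other buckets to zero. This is possible because the systems are homogeneous.

For (M2), define the *wrong mass* of a table in $(x^i,p^i)$ as its mass outside the entry prescribed by $a^i$. Let $\delta_i$ be the largest of these wrong masses, so that $e_{a^i}(x^i)\le s\delta_i$. Let $r_i$ be the total residual of the own equations with index $i$. Then $\sum_{i=0}^k r_i\le ER$, and Lemma 1 gives

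$$\delta_0\le e_a(x^0)+r_0 .$$

Fix $i\ge1$ and a seed $\rho$, with true bucket $z$. By (iv), each table of $(x^i,p^i)$ is a sum over the buckets, up to residuals. By (iii), the other buckets contribute total mass $p_\rho^{i-1}(Z\setminus\{z\})\le\delta_{i-1}$. The true bucket contributes wrong mass at most $e_{a^i}(w^{i\rho z})$. For word tables this holds by definition, and for fingerprint tables it follows from Lemma 1. These three estimates use disjoint sets of own equations. Together with (M2) for the copy, they give

$$\delta_i\le\delta_{i-1}+e_{a^i}(w^{i\rho z})+r_i\le\delta_{i-1}+3s\,e_{a^{i-1}}(v^{i\rho z})+DR+r_i .$$

This holds for every $\rho$. Averaging, and using Lemma 2 and (2), we obtain

$$\delta_i\le(1+3s^2\kappa)\,\delta_{i-1}+4s\,r_i+DR\le(1+1/k)\,\delta_{i-1}+4s\,r_i+DR .$$

Since $(1+1/k)^k<3$,

$$e_{a^k}(x^k)\le s\delta_k\le3s\big(e_a(x^0)+4sER+kDR\big)\le3s\,e_a(x^0)+6skDR.\qquad\square$$

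**Lemma 4.** *Assume (2), let $t\le k^\ell$, and put $D_\ell:=4sE(6sk)^\ell$. Every computation of length $t$ on $s$ registers yields a system $M\xi=h$, built from $\ell+1$ levels of modules, with the following properties. If the computation accepts, the system has a pure solution. Otherwise*

$$\|M\xi-h\|_\infty\ge\frac1{2D_\ell}\qquad\text{for all }\xi\ge0 .$$

*The number of variables lies between $2t$ and $2(km|Z|)^\ell Eq^A$.*

*Proof.* Pad the computation to length $k^\ell$. Lemma 3 and $\ell$ rounds of Theorem 1 give a module for it with constant $D_\ell$. Add the equations $x=\langle0\rangle$. Add one more equation stating that the output table containing the first register has mass 1 on the words in which that register is one. We count these among the own equations of the top module.

If the computation accepts, (M1) applies. Otherwise the output error is at least $1-R$, where $R$ is the largest absolute residual. The input error is at most $s2^cR$, so (M2) gives $1-R\le3s^22^cR+D_\ell R$. The claim follows because $D_\ell\ge1+3s^22^c$.

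There are $(km|Z|)^i$ modules at distance $i$ from the top, which gives the variable count. □

**3.3. Discussion.** Mass in a false bucket is counted as wrong, but it is not amplified. Only the fraction $\kappa$ of the error that reaches the true bucket is multiplied by $3s$. For $g=1$, the numbers $k$, $m$ and $|Z|$ can all be close to $1/\kappa$. A factor $k$ in length then costs a factor of about $k^3$ in size, which explains the exponent $1/3$.

The construction draws on known ideas. Locating a false step of a computation by algebraic fingerprints goes back to the refereed games of Feige and Kilian [11]. Recursion over $k$ segments of a small-space computation is used by Reingold, Rothblum and Rothblum [22]. Taking one homogeneous copy per alternative is the disjunctive formulation of Balas [2]. Here they are combined so that a short vector of linear variables commits the prover to a configuration, with a relative loss of only $1/k$ per segment.

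## 4. TREE-SPARSE FORMULATION

**4.1. Partial Sums.** We pass partial sums along a tree, as is done for global constraints in [25, §6.1]. Let the variables of a system $M\xi=h$ with entries in $\{0,\pm1\}$ be the leaves of a binary tree. An equation *crosses* a node if it has variables both inside and outside the subtree of that node.

**Lemma 5.** *Suppose that at most $w$ equations cross any node and that each variable occurs in at most $w$ equations. Then there is a program (1) on this tree, with leaf variables $\xi$ in $[0,1]$, that has the following properties.*

(a) *We have $f=0$ and $d\le2w$. All data lie in $\{0,\pm1\}$, and each row has at most three nonzero coefficients.*

(b) *Every pure solution of the system extends to a point with objective value zero.*

(c) *The rows are partitioned among the equations, and the residuals of the rows of an equation add up to its residual. An equation has at most one row per node, and it has rows only on the paths from its variables to the root.*

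*Proof.* If equation $\iota$ crosses $j$, include a variable $\eta_{\iota j}\in[-1,1]$ in $y_{\pi(j)}$. Otherwise put $\eta_{\iota j}:=0$. Let $\Sigma_{\iota j}$ be $M_{\iota j}\xi_j$ at a leaf $j$, and the sum of $\eta_{\iota j'}$ over the two children $j'$ at an inner node.

Give $\iota$ the row $\Sigma_{\iota j}-\eta_{\iota j}$ at every node $j$ that it crosses. Give it the row $\Sigma_{\iota j}-h_\iota$ at the root $j$ of the smallest subtree containing all its variables.

Each $\eta_{\iota j}$ occurs once with each sign, which proves (c). Every row at an inner node belongs to an equation crossing one of its children, which gives (a). In a pure solution all partial sums lie in $[-1,1]$, which gives (b). □

**4.2. The Reduction.**

**Theorem 2.** *Fix a rational $\alpha\ge1$. A computation of length $t$ on at most $(\log t)^\alpha$ registers can be transformed in logarithmic space into a program (1) with $N\ge t$, $f=0$ and data in $\{0,\pm1\}$. The optimal value is zero if the computation accepts, and at least $\varepsilon$ otherwise. Each of the following sets of bounds can be achieved.*

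(a) $N=t^{O(1)}$, $\ d=(\log t)^{O(1)}$, $\ \varepsilon=t^{-O(1)}$.

(b) $N\le t^{\lfloor\alpha\rfloor+2+o(1)}$, $\ d=t^{o(1)}$, $\ \varepsilon=t^{-1-o(1)}$.

(c) *For any fixed $T\ge1$: tree depth $T$,* $\ N=t^{O(1)}$, $\ d\le t^{(4\lfloor\alpha\rfloor+1)/T+o(1)}$, $\ \varepsilon=t^{-O(1)}$.

*In (a) and (b) the tree can be chosen as a chain or as a binary tree of depth $O(\log N)$. On the binary tree, each row has at most three nonzero coefficients, and in the rejecting case every feasible point has a single row with absolute residual at least $\varepsilon$.*

*Proof.* We arrange the system of Lemma 4 on a tree and then choose the parameters.

*Binary trees.* Define the tree of a module recursively. Its root has two branches. One is a balanced binary tree on the own variables. The other is a balanced binary tree on the copies, with each copy replaced by its own tree. For a single instruction, use just the first branch. The depth is

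$$T_0=O\big(\ell\log(km|Z|)+\log(Eq^A)\big).$$

Every subtree consists of own variables and entire copies within one module. An equation crossing its root is an own equation of that module or of its parent. Likewise, a variable occurs only in own equations of its module or of the parent. So Lemma 5 applies with $w=2E$.

An equation has at most $2Eq^A$ variables, and hence at most $2Eq^A(T_0+1)$ rows. Lemmas 4 and 5 give

$$N\le4(km|Z|)^\ell Eq^A,\qquad d\le4E,\qquad \varepsilon^{-1}=4D_\ell\,Eq^A(T_0+1).\tag{3}$$

*Chains.* Order the leaves of this tree from left to right. Every initial segment is a union of at most $T_0+1$ subtrees. Apply Lemma 5, with $w=2E(T_0+1)$, to the binary tree whose subtrees are the initial segments and the single leaves. Then merge each leaf into its parent. The result is a chain with $d=O(ET_0)$. By Lemma 5(c), its objective is at least $\|M\xi-h\|_1$.

*Trees of depth $\ell$.* Take one node per module, and store the ports of each copy in the node of its parent. The own equations of a module then involve only its node and the predecessor, so they can serve as its rows in (1). Here $d\le2Eq^A$ and the objective is $\|M\xi-h\|_1$.

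Now let $\lambda:=\lceil\log t\rceil$. By padding we may assume that $t$ is large. In (a) and (b) we take $\ell:=\lceil\log_kt\rceil$, so that $k^\ell\le kt$.

*Parameters for (a).* Take $c=u=1$, $A=\lceil\lambda^{1/2}\rceil$, $g=\lceil2\alpha\rceil$ and $k=s=A^g$. Let $q$ be a prime between $3gAs^3$ and $6gAs^3$. Then (2) holds. The numbers $m$, $|Z|$ and $E$ are $k^{O(1)}=\lambda^{O(1)}$, and $q^A=t^{o(1)}$. Hence (3) gives (a), with $T_0=O(\log t)$.

*Parameters for (b) and (c).* Take $g=\lfloor\alpha\rfloor$, $\theta=\alpha/(g+1)<1$ and $\gamma=(1-\theta)/3$. Let $c=A=\lceil\lambda^\theta\rceil$, so that $s=A^{g+1}\ge\lambda^\alpha$. Let $q$ be a prime with $\log q=\lambda^\gamma+O(1)$. In (b) take $k=2^{\lceil\lambda^{1-\gamma}\rceil}$. In (c) take $k=\lceil t^{1/T}\rceil$ and $\ell=T$. In both cases

$$gA=q^{o(1)},\qquad s=k^{o(1)},\qquad q^c=q^A=2^{O(\lambda^{1-2\gamma})}=k^{o(1)}.$$

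Let $u\ge c$ be minimal subject to (2). Then $(q/(gA))^{u-c}\le3s^2k$. Consequently $u=O(\lambda)\le q$, and

$$|Z|=q^u\le k^{1+o(1)},\qquad m\le k^{g+o(1)},\qquad Eq^A\le k^{4g+1+o(1)}.$$

This proves (c). In (b) we have $k=t^{o(1)}$. Therefore $(km|Z|)^\ell\le t^{g+2+o(1)}$ and $D_\ell=t^{1+o(1)}$. Now (3) gives (b), again with $T_0=O(\log t)$.

*Uniformity.* A variable or equation is named by at most $\ell$ triples $(i,\rho,z)$ and a local index. This takes $O(\log t)$ bits in all. A coefficient is determined from two such names by arithmetic in $\mathbb F_q$ and by reading one instruction. The parameters, the trees and the crossing equations are found by counting and enumeration. All of this takes space $O(\log t)$. □

*Remark.* On the binary tree, give each branch probability $1/2$ and divide each node cost by the probability of the node. This exhibits the program as a multistage stochastic linear program with complete recourse, $O(\log N)$ stages and polynomially bounded data.

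## 5. PARALLEL COMPLEXITY

**5.1. Solution in Small Space.** The converse of the reduction follows from nested cutting planes. The cuts are combined as in the accuracy certificates of [19].

**Theorem 3.** *Program (1) can be solved in time $(NdL)^{O(1)}$ and, simultaneously, workspace $(dL)^{O(1)}$.*

*Proof.* Let $K:=2dL$ and $\eta:=2^{-L}/(2N)$. A recursive call receives a set $S$ of nodes, values $z$ for their variables, and a component $U$ of $V\setminus S$, specified by one of its nodes. Let $\Psi_U(z)$ be the minimum, over the variables of $U$, of the objective terms that involve $U$. The call returns an affine minorant of $\Psi_U$ on the box whose value at $z$ is at least $\Psi_U(z)-2\eta|U|$. For $S=\emptyset$ this solves (1).

Repeatedly select a deepest node of $U$ whose remaining subtree has more than $|U|/K$ nodes, and detach that subtree. This gives a nonempty set $S'$ of at most $K$ nodes such that each component $U'$ of $U\setminus S'$ has at most $|U|/K$ nodes. Let $w$ collect the variables of $S'$. Then $\Psi_U(z)=\min_w\Theta(z,w)$, where $\Theta$ is a sum of explicit terms and of the functions $\Psi_{U'}$.

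Run the central-cut ellipsoid method [13] on the box of $w$. At a center outside the box, cut with a violated bound. At a center $w_i$ inside it, call the components $U'$ one after another. Add their minorants and tangents to the explicit terms. This gives an affine minorant $l_i$ of $\Theta$ with

$$l_i(z,w_i)\ge\Psi_U(z)-2\eta(|U|-1).$$

Cut with its $w$-gradient, or stop if that gradient vanishes. By induction, all slopes are bounded by the sum of the absolute values of the data, which is $2^{O(L)}$.

After $K^{O(1)}$ steps, the ellipsoid is too small to contain a copy of the box shrunk by a suitable factor $2^{-O(L)}$. Shrinking toward any given $w$ in the box shows that some nearby point of the box has been cut off. Hence $l_i(z,w)\ge l_i(z,w_i)-\eta$ for some $i$. The same holds trivially if a gradient vanished.

By linear programming duality, we can compute a convex combination $l$ of the $l_i$ with

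$$\min_w l(z,w)\ge\Psi_U(z)-2\eta(|U|-1)-\eta .$$

The function $z'\mapsto\min_w l(z',w)$ is an affine minorant of $\Psi_U$. Round its slopes toward zero to $O(L)$ bits and lower its constant term accordingly, at a further loss of at most $\eta$. Return the result.

The recursion has at most $1+\log_KN$ levels. Each level stores $K^{O(1)}$ bits, and the components can be enumerated in that space and polynomial time. Each component is called at most $K^{O(1+\log_KN)}=(NK)^{O(1)}$ times. □

**5.2. Equivalence and Lower Bounds.**

**Theorem 4.** *The following statements are equivalent.*

(a) $\mathrm{SC}\subseteq\mathrm{NC}$.

(b) *For every fixed $K$, the programs (1) with $d,L\le(\log N)^K$ can be solved with polynomial work in polylogarithmic parallel time.*

*The equivalence persists if (b) is restricted to data in $\{0,\pm1\}$, to $L\le K\log N$, and either to chains or to binary trees of depth at most $K\log N$. In particular, a method with $(dL)^{O(1)}$ cheap iterations would imply $\mathrm{SC}\subseteq\mathrm{NC}$.*

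*Proof.* For the programs in (b), the bits of the output of Theorem 3 form a language in SC. Thus (a) implies (b).

Conversely, §1.3 and Theorem 2(a) reduce any language in SC to one of the restricted classes. A precision $L=O(\log N)$ distinguishes the optimal values $0$ and $\varepsilon$. The reduction uses logarithmic space, so it lies in NC. □

**Theorem 5.** *Assume (S) and let $\eta\in(0,1/3)$. No algorithm of polynomial work does any of the following.*

(a) *Solve (1) in parallel time $N^{1/3-\eta}(dL)^{O(1)}$, even on chains only or on binary trees of logarithmic depth only.*

(b) *Solve (1) on trees of a fixed depth $T$ in parallel time $d^{T/6}L^{O(1)}$.*

(c) *Compute the minimum over the box of the largest absolute row residual in (1), to accuracy $\varepsilon\ge N^{-1}$, in parallel time $\varepsilon^{-1+\eta}N^{o(1)}$. This holds even if every row has at most three nonzero coefficients, all equal to $\pm1$.*

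*In particular, no method with cheap iterations solves (1) in $N^{1/3-\eta}(dL)^{O(1)}$ iterations.*

*Proof.* We may take the exponent $\alpha$ in (S) rational, so Theorem 2 applies with $\lfloor\alpha\rfloor=1$. In each case $L=O(\log t)$ suffices, the total work is $t^{O(1)}$, and the reduction takes polylogarithmic parallel time.

For (a), Theorem 2(b) gives $N\le t^{3+o(1)}$ and $d=t^{o(1)}$. Acceptance would be decided in parallel time $t^{1-3\eta+o(1)}$.

For (b), Theorem 2(c) gives $d\le t^{5/T+o(1)}$. Acceptance would be decided in parallel time $t^{5/6+o(1)}$.

For (c), use the binary tree of Theorem 2(b) and one third of its gap as the accuracy. This accuracy is $t^{-1-o(1)}$, and it exceeds $N^{-1}$ because $N\ge(km)^\ell\ge t^2$; here $m\ge1/\kappa\ge k$. Acceptance would be decided in parallel time $t^{1-\eta+o(1)}$.

Each conclusion contradicts (S). □

**5.3. Discussion.** Under (S), the best exponent of $N$ in the iteration count lies between $1/3$ and $1/2$. The programs used for Theorem 5(a) have $n=N^{1+o(1)}$ variables, constraints and nonzeros. The bound $n^{1/3-\eta}$ is therefore also excluded for general linear programs with small data, bounded variables, a given interior point and $O(\log n)$ digits.

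The other two bounds have matching upper bounds. In the proof of Theorem 3, let $S'$ be the root of $U$ and call the components simultaneously. For fixed $T$ this gives polynomial work and parallel time $(dL)^{O(T)}$. So an exponent of $d$ linear in the number of stages is necessary under (S), and it is sufficient.

For bounded absolute row sums, Sherman's method [24] minimizes the largest residual over a box with $\varepsilon^{-1}$ times a polylogarithmic number of matrix-vector products. By Theorem 5(c), this exponent of $1/\varepsilon$ is optimal under (S) among all algorithms of polynomial work.

## 6. OTHER APPROACHES

**6.1. Hardness of Linear Programming.** Dobkin, Lipton and Reiss [9] proved that linear programming is P-hard. Serna [23] and Megiddo [17] extended this to approximation of the objective. These results keep the constraints exact. With residuals allowed, a gate-by-gate encoding may need as many digits as the circuit has layers, so they do not exclude parallel time polynomial in $L$ and $\log N$.

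Robust encodings can be obtained from the games of Feige and Kilian [11] and from no-signaling proofs, as in Kalai, Raz and Regev [14]. These are the closest precursors of Theorem 2. They apply to all polynomial-time computations, but have quasi-polynomial size and do not give small blocks on a tree.

**6.2. Restricted Models.** Todd and Ye [26] proved that a class of long-step interior methods needs order $n^{1/3}$ iterations. Deza, Nematollahi and Terlaky [7] obtained nearly $\sqrt n$ for methods that follow the central path. Allamigeon, Gaubert and Vandame [1] treat all self-concordant barriers, using data with exponentially many digits. Oracle lower bounds are known for parallel convex optimization [5, 18] and for packing and covering programs [8].

Those results are unconditional, but they restrict the method or its access to the data. Ours are conditional and make neither restriction.

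**6.3. Structured Algorithms.** Dong, Lee and Ye [10] solve linear programs of small treewidth with nearly linear total work, while retaining a square-root number of consecutive steps. By Theorem 5(a), under (S) a polynomial number of such steps is unavoidable for blocks of size $N^{o(1)}$.

Cslovjecsek et al. [6] obtain polylogarithmic parallel time for multistage programs in which the number of variables on each root path is fixed. Their exponent depends on this number. Theorem 4 excludes a bound polynomial in it and in $L$, with polynomial work, unless $\mathrm{SC}\subseteq\mathrm{NC}$.

## 7. CONCLUSIONS

Tree sparsity makes each KKT solve inexpensive, and it allows the whole program to be solved in small space. With polylogarithmic blocks and precision, however, it still leaves room for every computation in polynomial time and polylogarithmic space. A polylogarithmic iteration bound for this class would therefore parallelize all such computations.

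Two gaps remain. The exponent of $N$ is located only between $1/3$ and $1/2$. To close this gap by the present method, one would have to compose $k$ modules with about $k^2$ copies instead of $k^3$. Moreover, the block size in our reductions grows with $N$. Our lower bounds say nothing about constant block size, and the smallest growth at which hardness begins is not determined.
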